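# NOISE AMPLIFICATION IN THE ADAPTIVE INVERSE SCALE SPACE METHOD WITH $\ell^r$ DATA FIDELITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stability the adaptive inverse scale space method for $\ell^1$-minimization loses when its least-squares term is replaced by an $\ell^r$ term, $1<r<\infty$. For $s$-sparse signals and matrices with restricted isometry constant $\delta_{2s}\le\delta\le1/4$, the worst-case ratio of error to noise is $\exp(\Theta((1-2/r)^2\delta\sqrt s))$. This holds up to factors polynomial in $s$ and the number of measurements, once the exponent exceeds an absolute constant. Hence $r=2$ is the only exponent in this range with polynomial stability.

The lower bound holds for all iterates simultaneously, and the upper bound is achieved by the discrepancy principle. The examples use specially constructed matrices and signals whose entries range over many scales. We also find the sharp dependence of the exponent on the number of scales.

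*Key words and phrases.* Compressed sensing, inverse scale space, nonquadratic data fidelity, stability, lower bounds.

## 1. INTRODUCTION

A basic task in compressed sensing is to reconstruct a vector $\hat u\in\mathbb R^n$ with at most $s$ nonzero entries from data

$$f=A\hat u+\nu,\qquad A\in\mathbb R^{m\times n},\qquad \|\nu\|_r\le\eta. \tag{1.1}$$

The exponent $r$ reflects the noise model. Small values are used against outliers, and large values for quantization errors (cf. [8]). The usual variational approach is

$$\|u\|_1\to\min_u\quad\text{subject to }\|Au-f\|_r\le\eta. \tag{1.2}$$

Two standard conditions make (1.2) stable. The *restricted isometry property* (RIP) asks that $\delta_{2s}$ be small, where $\delta_{2s}$ is the least number with $\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta_{2s}\|h\|_2^2$ for all $2s$-sparse $h$. The *exact recovery condition* (ERC) of Tropp [16] concerns the submatrix $A_I$ of columns in the support $I$ of $\hat u$. It asks that

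$$\operatorname{erc}(A,I):=\max_{j\notin I}\|A_I^\dagger Ae_j\|_1<1 .$$

An alternative to (1.2) is to stop the inverse scale space flow [1] at a suitable time. With the data term $\frac1r\|Au-f\|_r^r$ this flow reads

$$\partial_tq=\varphi_r(f-Au),\qquad p=A^Tq\in\partial\|u\|_1,\qquad q(0)=0, \tag{1.3}$$

where $\varphi_r(z)=\operatorname{sign}(z)|z|^{r-1}$ acts componentwise. For $r=2$, Burger, Möller, Benning and Osher [2] integrated (1.3) exactly by finitely many sign-constrained least-squares problems. This is the *adaptive inverse scale space method* (aISS). They proposed two extensions, to other regularizers and to other data terms. The first was carried out for polyhedral functionals in [11]. Our subject is the second.

For $r=2$ the stability of the flow is well understood. Error estimates under a source condition were obtained in [3] and, with the discrepancy principle, by Frick, Lorenz and Resmerita [6]. Statistical guarantees for sparse recovery are given in [13]. For other data terms, convergence of Bregman-type iterations was studied in [7, 10], and rates for a fixed number of Bregman steps in [15]. We know of neither a lower bound nor an estimate uniform over sparse signals for (1.3) with $r\ne2$.

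The estimates in [6] rest on the fact that, for exact data, $q$ never moves away from a dual solution. Such monotonicity is known to fail for gradient methods in other norms; see [14] for recent examples. The underlying asymmetry of orthogonality in normed spaces is classical [9]. The question is whether these local failures can accumulate for matrices as well behaved as those of compressed sensing.

We show that they can, and we find the size of the effect. Put

$$\varepsilon=|1-2/r|,\qquad 1<r<\infty,$$

and let $c,C$ denote positive absolute constants. If $\delta\le1/4$ and $\varepsilon^2\delta\sqrt s\ge C$, there is a problem with normalized columns, $m\le C\delta^{-2}s\log s$ and $\delta_{2s}\le\delta$ on which *every* iterate satisfies

$$\|u(t)-\hat u\|_1\ge s^{-1/2}\exp(c\varepsilon^2\delta\sqrt s)\,\|\nu\|_r .$$

Thus no stopping rule helps, although (1.2) solves the same problem with error at most $16\sqrt{sm}\,\eta$. Conversely, for every matrix with $\delta_{2s}\le\delta\le1/4$, the discrepancy principle gives an error of at most $Cs^2\sqrt m\exp(96\varepsilon^2\delta\sqrt s)\,\eta$.

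If the nonzero entries of $\hat u$ occupy only $K$ dyadic scales, both results hold with $\sqrt K$ in place of $\sqrt s$. If the RIP is replaced by $\operatorname{erc}(A,I)\le\rho\le1/2$ with well-conditioned $A_I$, they hold with $\rho s$ in place of $\delta\sqrt s$.

Section 2 describes the method for general $r$ and quantifies the asymmetry of $\varphi_r$. Section 3 constructs the examples. Section 4 proves the matching upper bounds and compares with other methods.

## 2. INVERSE SCALE SPACE METHODS WITH $\ell^r$ FIDELITY

**2.1. The aISS flow for (1.3).** We write $\varphi=\varphi_r$ and $r'=r/(r-1)$. By a *solution* of (1.3) we mean a pair $(u,q)$ in which $q$ is continuous and $u$ is constant on each of finitely many intervals $[t_k,t_{k+1})$ covering $[0,\infty)$. Derivatives are taken from the right. For $\|p\|_\infty\le1$ let

$$\mathcal C(p)=\{u:\ u_ip_i\ge0\text{ for all }i,\ \ u_i=0\text{ if }|p_i|<1\},$$

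so that $p\in\partial\|u\|_1$ exactly if $u\in\mathcal C(p)$.

> **Algorithm 1.** aISS with $\ell^r$ fidelity
>
> Start from $t_0=0$ and $q(0)=0$. For $k=0,1,\dots$:
> 1. Choose a minimizer $u_k$ of $\|Au-f\|_r$ over $\mathcal C(A^Tq(t_k))$.
> 2. Set $q(t)=q(t_k)+(t-t_k)\varphi(f-Au_k)$.
> 3. Let $t_{k+1}$ be the supremum of the times with $\|A^Tq(t)\|_\infty\le1$. Stop if $t_{k+1}=\infty$.

Finite termination carries over from [2], with the same argument.

**Lemma 1.** *Algorithm 1 terminates and yields a solution of (1.3). All solutions have the same $q$ and the same $Au$. They satisfy*

$$\langle\varphi(f-Au(t)),Au(t)\rangle=0, \tag{2.1}$$

*and their last value minimizes $\|Au-f\|_r$ over $\mathbb R^n$.*

*Proof.* A vector $u\in\mathcal C(p)$ minimizes the residual over $\mathcal C(p)$ if and only if

$$p_i\,[A^T\varphi(f-Au)]_i\le0\ \text{ whenever }|p_i|=1,\quad\text{with equality if }u_i\ne0. \tag{2.2}$$

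Hence $t_{k+1}>t_k$, and $u_k$ solves (1.3) on $[t_k,t_{k+1})$. If $t_{k+1}$ is finite, then $u_k$ belongs to $\mathcal C(p(t_{k+1}))$ but violates (2.2) there, so the minimal residual strictly decreases. There are finitely many cones, so the algorithm stops.

Conversely, every solution satisfies (2.2) at all times, because $|p_i|$ cannot exceed one and stays equal to one while $u_i\ne0$. This gives (2.1). By strict convexity it also shows that $p(t)$ determines $Au(t)$. Two solutions whose $q$ agree at some time therefore have the same $q$ slightly longer, and uniqueness follows by continuity. On the last interval $p$ is bounded, which forces $A^T\varphi(f-Au)=0$. □

**2.2. Asymmetry of the duality map.** The pairing $\langle x,\varphi(x')\rangle$ is symmetric for $r=2$. The next two lemmas show that $\varepsilon$ measures the departure from this case. Note that $r$ and $r'$ give the same $\varepsilon$. The first lemma is a form of the scalar Heinz inequality.

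**Lemma 2.** *If $\|z\|_r=\|q\|_{r'}=1$, then $|\langle\varphi_{r'}(q),\varphi_r(z)\rangle-\langle q,z\rangle|\le2\varepsilon$.*

*Proof.* Consider an index with $z_iq_i\ne0$, and put $\alpha=|z_i|^r$, $\beta=|q_i|^{r'}$ and $\alpha/\beta=e^{2x}$. The $i$th terms of the two pairings have the same sign. Their difference has modulus

$$|\alpha^{1/r'}\beta^{1/r}-\alpha^{1/r}\beta^{1/r'}|=2\sqrt{\alpha\beta}\,|\sinh\varepsilon x|\le2\varepsilon\sqrt{\alpha\beta}\,|\sinh x|=\varepsilon|\alpha-\beta| .$$

Summation over $i$ gives the assertion. □

**Lemma 3.** *Let $r\neq2$ and $L\ge1$. There exist $d\le12L$, vectors $w_1,\dots,w_L,v_1,\dots,v_L\in\mathbb R^d$, and numbers $\lambda>0$ and $\kappa,\kappa'\ge\varepsilon/3$ such that, with $g=d^{-1/2}(1,\dots,1)$,*

$$\|w_i\|_2=1,\qquad\|w_i\|_r^r=\lambda,\qquad\langle g,w_i\rangle=0,\qquad\langle g,\varphi(w_i)\rangle=\kappa\lambda,$$

$$\|v_i\|_2\le\sqrt2,\qquad\|v_i\|_r^r\le3\lambda,\qquad\langle g,v_i\rangle=-\kappa',\qquad\langle g,\varphi(v_i)\rangle=0 .$$

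*Moreover, any two different members $x,x'$ of this family satisfy*

$$\langle x,x'\rangle=\langle g,x\rangle\langle g,x'\rangle,\qquad\langle x,\varphi(x')\rangle=\langle g,x\rangle\langle g,\varphi(x')\rangle. \tag{2.3}$$

*Proof.* Let $d=3^k$ be the least power of three exceeding $4L$, and index the coordinates by $\mathbb F_3^k$. There are $(d-1)/2\ge2L$ hyperplanes through the origin. Assign a different hyperplane $H$ to each vector and put

$$w_i=\pm\sqrt{2/d}\,\big(\mathbf 1_H-\tfrac12\mathbf 1_{H^c}\big),\qquad v_i=\pm\sqrt{2/d}\,\big(\mathbf 1_H-2^{1-r'}\mathbf 1_{H^c}\big).$$

Under the uniform distribution, distinct hyperplanes are pairwise independent events of probability $1/3$. This proves (2.3).

Both $w_i$ and $\varphi(v_i)$ are multiples of a vector $\mathbf 1_H-\frac12\mathbf 1_{H^c}$, which has mean zero. Clearly $\|w_i\|_2=1$. All the vectors have largest modulus $\sqrt{2/d}$, attained on a third of the coordinates, and this gives the bounds on the norms of $v_i$. For suitable signs, the two remaining identities hold with

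$$\kappa=\frac{\sqrt2\,|1-2^{2-r}|}{2+2^{2-r}},\qquad\kappa'=\frac{\sqrt2}3\,|1-2^{2-r'}| .$$

By convexity, $2^{r-1}-r$ has the sign of $r-2$ for $r>1$. Hence $|1-2^{2-r}|\ge|1-2/r|=\varepsilon$, and likewise for $r'$. Thus $\kappa,\kappa'\ge\sqrt2\,\varepsilon/4\ge\varepsilon/3$. □

In particular, $\langle w_i,\varphi(v_k)\rangle=0$, whereas $\langle v_k,\varphi(w_i)\rangle=-\kappa\kappa'\lambda$ for all $i$ and $k$. This one-sided interaction drives the examples.

## 3. A COUNTEREXAMPLE IN COMPRESSED SENSING

**3.1. Growth of the dual variable.** We first allow the columns outside the support to be short. The true indices will enter one at a time, in groups of $L$. After an initial group, each index is preceded by a false column that makes $q$ move sideways. The moves of one group add up and allow the next group to make moves three times as long. Eventually a very short column becomes active before the support is complete, and it fits the noise with a large coefficient.

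**Proposition 1.** *Let $0<\mu\le1/2$ and let $K$ be an integer with $\varepsilon^2\mu K\ge1000$. There is a matrix with at most $16K$ rows, consisting of orthonormal columns $a_1,\dots,a_K$ and at most $K$ further columns $b$ with*

$$\|b\|_2\le\tfrac32\mu,\qquad\sum_{i=1}^K|\langle a_i,b\rangle|\le\mu, \tag{3.1}$$

*and there are $\hat u$ with support $\{1,\dots,K\}$ and $\nu\ne0$, such that every solution of (1.3) with $f=A\hat u+\nu$ satisfies*

$$\|u(t)-\hat u\|_1\ge K^{-1/2}\exp(\varepsilon^2\mu K/400)\,\|\nu\|_r\qquad\text{for all }t\ge0. \tag{3.2}$$

*Proof.* Put $L=\lceil216/(\varepsilon^2\mu)\rceil$ and $B=\lfloor(K-1)/L\rfloor-1$, and apply Lemma 3. Then

$$4L\le K,\qquad(B+1)L<K,\qquad B\ge\frac K{2L}\ge\frac{\varepsilon^2\mu K}{434},\qquad\frac{\mu L}8\min\{\kappa,\kappa\kappa'\}\ge3. \tag{3.3}$$

The rows consist of blocks $0,\dots,B+1$, each a copy of $\mathbb R^d$, and of one further coordinate with unit vector $e_i$ for each $L<i\le K$. Let $g_j$ be the copy of $g$ in block $j$.

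For $0\le j\le B$, the indices $jL<i\le(j+1)L$ form *group $j$*. To them we assign copies $w_i$, placed in block $j$, of the $L$ vectors $w$ of Lemma 3. If $j\ge1$, we also assign copies $v_i$, placed in block $j-1$, of the $L$ vectors $v$, and we put $y_i=w_i+v_i$.

Since $\varphi(y_i)=\varphi(w_i)+\varphi(v_i)$, Lemma 3 gives $\|y_i\|_2\le\sqrt3$, $\langle y_i,\varphi(y_i)\rangle\le4\lambda$ and, for $k\ne i$,

$$\langle y_k,\varphi(y_i)\rangle=\begin{cases}-\kappa\kappa'\lambda&\text{if $k$ lies in the group following that of $i$},\\0&\text{otherwise}.\end{cases} \tag{3.4}$$

For $k\le L$ it also gives $\langle w_k,\varphi(y_i)\rangle=\langle w_k,y_i\rangle=0$.

The true columns are $a_i=w_i$ for $i\le L$ and $a_i=e_i$ for $i>L$. They are orthonormal. The other columns and the noise are

$$b_i=\mu e_i-\Big(1-\frac\mu2\Big)\frac{y_i}{R_i}\quad(L<i\le(B+1)L),\qquad b_*=\frac{g_B+g_{B+1}}{R_*},\qquad\nu=\sigma g_{B+1}.$$

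We choose the positive numbers $\hat u_i,R_i,R_*,\sigma$ while constructing a solution. Coefficients that are not mentioned are zero, and $p_i$ stands for $\langle a_i,q\rangle$. Since $\varphi$ acts componentwise, parameters chosen later do not affect the earlier motion in blocks $0,\dots,B$.

*First part: the initial group.* Let $\hat u_i=\theta^i$ for $i\le L$, and consider the flow in block $0$ with the columns $w_1,\dots,w_L$. We claim that, as $\theta\to0$, the indices enter in the order $1,\dots,L$, and that the $i$th segment of $q$ has displacement $\varphi(w_i)/\lambda+o(1)$.

Suppose that $p_k=1$ for $k<i$ and $p_k=o(1)$ for $k\ge i$. Let $x$ minimize

$$\Big\|w_i+\sum_{i<k\le L}\theta^{k-i}w_k-\sum_{k<i}x_kw_k\Big\|_r .$$

The minimizer is unique and depends continuously on $\theta$. It vanishes for $\theta=0$, because $\langle w_k,\varphi(w_i)\rangle=0$ for $k\ne i$. Thus the coefficients $u_k=\theta^k+\theta^ix_k$, $k<i$, are positive for small $\theta$. They keep $p_k=1$ for $k<i$ and move $q$ in the direction $\varphi(w_i)+o(1)$. So $p_i$ reaches one after the displacement $\varphi(w_i)/\lambda+o(1)$, while $p_k=o(1)$ for $i<k\le L$. This proves the claim.

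Let $T_L$ be the time at which $p_L$ reaches one. From then on we set $u_i=\hat u_i$ for $i\le L$. For $k$ in group $1$, the quantity $-\langle y_k,q\rangle$ increases from $0$ to $\kappa\kappa'L\ge24/\mu$ along the limiting polygon. We can therefore fix $\theta$ so small that, for all these $k$,

$$-\langle y_k,q(T_L)\rangle\ge\frac3\mu,\qquad|\langle y_k,q(t)\rangle|\le\Big(1+\frac\mu4\Big)|\langle y_k,q(T_L)\rangle|\quad(t\le T_L). \tag{3.5}$$

*Second part: the later groups.* For $i=L+1,\dots,(B+1)L$ in turn, define

$$R_i=-\langle y_i,q(T_{i-1})\rangle,\qquad\hat u_i^{\,r-1}=\frac1{4T_{i-1}},$$

and keep $u_k=\hat u_k$ for $k<i$. Positivity of $R_i$ follows inductively from (3.7) below.

On $[T_{i-1},2T_{i-1})$ the residual vanishes in blocks $0,\dots,B$, so $q$ does not move there. Up to time $2T_{i-1}$ we have $p_i(t)=t/(4T_{i-1})$. At that time $p_i=1/2$, and hence $\langle b_i,q\rangle=1$.

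Now give $b_i$ the coefficient $\gamma\in(0,\hat u_i/\mu)$ for which

$$\langle b_i,\varphi(\hat u_ie_i-\gamma b_i)\rangle=0 .$$

It exists because the left-hand side is positive at $\gamma=0$ and negative at $\gamma=\hat u_i/\mu$. The residual becomes

$$\hat u_ie_i-\gamma b_i+\sum_{k>i}\hat u_ke_k+\nu .$$

Consequently $\langle b_i,q\rangle$ stays equal to one, $p_i$ increases at a constant positive rate, and in blocks $0,\dots,B$ the vector $q$ moves in the direction $\varphi(y_i)$. Let $T_i$ be the time at which $p_i=1$. At this time we reset the coefficient of $b_i$ to zero and put $u_i=\hat u_i$.

Write the displacement in blocks $0,\dots,B$ as $\zeta_i\varphi(y_i)$. Since $p_i$ has grown by $1/2$ while $\langle b_i,q\rangle$ was constant,

$$\frac\mu2=\Big(1-\frac\mu2\Big)\frac{\zeta_i\langle y_i,\varphi(y_i)\rangle}{R_i},\qquad\text{and so}\qquad\zeta_i\lambda\ge\frac{\mu R_i}8. \tag{3.6}$$

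For $k$ in group $1$, (3.4) and (3.5) give $R_k=-\langle y_k,q(T_L)\rangle\ge3/\mu$. For $k$ in group $j+1\ge2$, (3.4) gives $R_k=\kappa\kappa'\lambda\sum_i\zeta_i$, with the sum over group $j$. By (3.3), (3.6) and induction,

$$R_i\ge3^j/\mu\qquad\text{for $i$ in group }j. \tag{3.7}$$

At the time $T_*=T_{(B+1)L}$ we obtain in the same way, summing over group $B$,

$$\langle g_B,q(T_*)\rangle=\kappa\lambda\sum_i\zeta_i\ge3^{B+1}/\mu .$$

*Third part: the noise column.* In block $B+1$ we have $q(t)=t\varphi(\nu)$ up to time $T_*$. Thus $\langle g_B+g_{B+1},q\rangle$ starts at zero and is nondecreasing on $[0,T_*]$. Let $R_*\ge3^{B+1}/\mu$ be its value at $T_*$. Then $\langle b_*,q\rangle$ stays in $[0,1]$ and reaches one at $T_*$.

For $t\ge T_*$ give $b_*$ the coefficient $\sigma R_*/2$. The residual in the blocks is then $\frac\sigma2(g_{B+1}-g_B)$. So $q$ moves there in the direction $g_{B+1}-g_B$, which is orthogonal to every column.

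For the remaining indices $(B+1)L<i\le K$ put $\hat u_i^{\,r-1}=1/(4T_*)$. Their coordinates are decoupled from all others, and $u_i$ jumps from $0$ to $\hat u_i$ when $p_i$ reaches one at time $4T_*$.

*Fourth part: the constraints.* For $k\le L$ we have $p_k=1$ after $T_L$, because $\langle w_k,\varphi(y_i)\rangle=0$. Let now $L<k\le(B+1)L$.

- On $[0,T_L]$ we have $0\le p_k\le1/4$. By (3.5), $|\langle b_k,q\rangle|\le\mu/4+(1-\mu/2)(1+\mu/4)\le1$. Outside group $1$ the term $\langle y_k,q\rangle$ even vanishes.
- On $[T_L,2T_{k-1}]$ we have $0\le p_k\le1/2$, and (3.4) gives $0\le-\langle y_k,q\rangle\le R_k$. Hence $0\le\langle b_k,q\rangle\le1$.
- On $[2T_{k-1},T_k]$ we have $\langle b_k,q\rangle=1$ and $1/2\le p_k\le1$ by construction.
- After $T_k$ the residual has no $e_k$-component, and $\langle y_k,q\rangle$ is constant by (3.4). Hence $p_k=\langle b_k,q\rangle=1$.

All coefficients are nonnegative, and they are positive only where the corresponding entry of $A^Tq$ equals one. We have therefore constructed a solution of (1.3). The bounds (3.1) follow from (3.7), the bound on $R_*$, and the orthogonality of $y_i$, $g_B$ and $g_{B+1}$ to the true columns.

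*Fifth part: the error.* By Lemma 1, every solution has the $q$ and $Au$ just described. For $t<T_*$ we have $|p_K|<1$, so $u_K=0$ and the error is at least $\hat u_K$. For $t\ge T_*$ the coefficient of $b_*$ must be $\sigma R_*/2$, because no other column meets block $B+1$.

The number $\hat u_K$ does not depend on $\sigma$, and $R_*$ stays bounded as $\sigma\to0$. Choose $\sigma$ so small that $\sigma R_*/2\le\hat u_K$. Since $\|\nu\|_r\le\sigma\sqrt d\le\sigma\sqrt{3K}$, we find for all $t$

$$\frac{\|u(t)-\hat u\|_1}{\|\nu\|_r}\ge\frac{R_*}{2\sqrt{3K}}\ge\frac{3^B}{\sqrt K}.$$

Together with (3.3) this proves (3.2). □

**3.2. Normalized columns and the RIP.** Normalization does not exclude short columns in effect, since a short vector can be a convex combination of many almost orthogonal unit vectors. This turns Proposition 1 into the main lower bound.

We say that $\hat u$ has *at most $K$ scales* if the moduli of its nonzero entries lie in at most $K$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$. This is a variant of the profile used by Needell and Tropp [12].

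**Theorem 1.** *Let $1<r<\infty$ and $r\ne2$. In each of the following cases there exist a matrix $A\in\mathbb R^{m\times n}$ with Euclidean unit columns and $s^2\le n\le2s^3$, an $s$-sparse $\hat u$ for which $A_I$ has orthonormal columns, and $\nu\ne0$, with the stated properties. The error bounds hold for every solution of (1.3) and all $t\ge0$.*

*(a) If $0<\delta\le1/4$, $K\le s$ and $\varepsilon^2\delta\sqrt K\ge C$, then $m\le C\delta^{-2}s\log s$, $\delta_{2s}\le\delta$, $\operatorname{erc}(A,I)\le\delta/\sqrt K$, the vector $\hat u$ has at most $K$ scales, and*

$$\|u(t)-\hat u\|_1\ge K^{-1/2}\exp(c\varepsilon^2\delta\sqrt K)\,\|\nu\|_r .$$

*(b) If $0<\rho\le1/2$ and $\varepsilon^2\rho s\ge C$, then $m\le Cs\log s$, $\operatorname{erc}(A,I)\le\rho$, and*

$$\|u(t)-\hat u\|_1\ge s^{-1/2}\exp(c\varepsilon^2\rho s)\,\|\nu\|_r .$$

*Proof.* In case (a) put $\mu=\delta/(48\sqrt K)$. In case (b) put $K=s$, $\mu=\rho$ and $\delta=1/4$. We call the problem of Proposition 1 the *small problem*.

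Take $M=\lfloor s/K\rfloor\ge s/(2K)$ disjoint copies of its rows, and write $x^{(l)}$ for the $l$th copy of a vector $x$. The true columns of $A$ are all the $a_i^{(l)}$, with coefficients $\hat u_i$. This signal is $s$-sparse and takes at most $K$ nonzero values. The noise is $\sum_l\nu^{(l)}$. For each false column $b$ of the small problem put

$$\bar b=\frac1M\sum_lb^{(l)},\qquad\text{so that}\qquad\|\bar b\|_2\le\frac{3\mu}{2\sqrt M}<1 .$$

We use two standard facts about an $m_0\times n_0$ matrix $\Phi$ with independent symmetric entries $\pm m_0^{-1/2}$ [5, Chapter 9]. First, $\delta_{2s}(\Phi)\le\delta/8$ with probability at least $3/4$ if $m_0\ge C\delta^{-2}s\log n_0$. Second, for each fixed $x$, the inequality $\|\Phi x\|_2\le2\|x\|_2$ fails with probability at most $2e^{-cm_0}$.

Let $\Phi$ have one cluster of $s^2$ columns for each $b$. By a union bound we can fix $\Phi$ with $m_0\le C\delta^{-2}s\log s$ such that $\delta_{2s}(\Phi)\le\delta/8$ and the mean $\bar\xi_b$ of each cluster has norm at most $2/s$. Place $\Phi$ in $m_0$ new rows. For every column $\xi$ in the cluster of $b$, include in $A$ the unit column

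$$\bar b+\sqrt{1-\|\bar b\|_2^2}\ \frac{\xi-\bar\xi_b}{\|\xi-\bar\xi_b\|_2}. \tag{3.8}$$

The convex combination of these columns with weights $\omega_\xi$ proportional to $\|\xi-\bar\xi_b\|_2$ equals $\bar b$. The bounds on $m$ and $n$ are now clear, and (3.1) gives $\operatorname{erc}(A,I)\le\mu$.

Let $(u,q)$ solve the small problem. Give $a_i^{(l)}$ the coefficient $u_i$ and the column (3.8) the coefficient $M\omega_\xi u_b$. Together with the dual variable $\sum_lq^{(l)}$, this solves (1.3) for $A$.

By Lemma 1, any other solution for $A$ has the same dual variable and the same image under $A$. Sum its coefficients over the copies of each $a_i$ and over each cluster, and divide by $M$. The result has the required signs, and adding up the $M$ copies of the rows shows that it solves the small problem. Hence the $\ell^1$ error for $A$ is at least $M$ times the right-hand side of (3.2). The norm of the noise has grown only by the factor $M^{1/r}\le M$. This proves both error bounds.

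It remains to check the RIP in case (a). Let $A_0$ arise from $A$ by replacing each column (3.8) with $\xi$. Then $\delta_{2s}(A_0)\le\delta/8$, and each column has changed by at most $2\|\bar b\|_2+2\|\bar\xi_b\|_2$. A $2s$-sparse unit vector $h$ has $\|h\|_1\le\sqrt{2s}$, so

$$\|(A-A_0)h\|_2\le\sqrt{2s}\,\Big(\frac{3\mu}{\sqrt M}+\frac4s\Big)\le6\mu\sqrt K+\frac{4\sqrt2}{\sqrt s}\le\frac\delta4,$$

where we used $\delta\sqrt s\ge C$. Thus $\big|\|Ah\|_2-1\big|\le3\delta/8$, which implies $\delta_{2s}(A)\le\delta$. □

## 4. FURTHER STABILITY ANALYSIS

**4.1. Matching upper bounds.** Assume (1.1) with $\eta>0$. We stop the flow by the discrepancy principle, at

$$T=\min\{t:\ \|f-Au(t)\|_r\le2\eta\}. \tag{4.1}$$

This time exists by Lemma 1. To treat the RIP and the ERC together, we assume a robust null space property: for some $\mu\le1/2$, some $\tau>0$ and all $h\in\mathbb R^n$,

$$\|h_I\|_1\le\tfrac12\|h_{I^c}\|_1+\tau\|Ah\|_r,\qquad\|h_I\|_2\le\mu\|h_{I^c}\|_1+\tau\|Ah\|_r. \tag{4.2}$$

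The following proof combines Lemma 2 with a differential inequality for the Bregman distance. Inequalities of the latter kind were used for $r=2$ in [13].

**Proposition 2.** *Let $\hat u$ be $s$-sparse with at most $K\le s$ scales, and let (4.2) hold. Then every solution of (1.3) satisfies*

$$\|u(T)-\hat u\|_1\le Cs^{3/2}\tau\exp\big(48\varepsilon^2\mu\sqrt{sK}\big)\,\eta .$$

*Proof.* Put $z=f-Au$, $h=u-\hat u$ and $Q=\|q\|_{r'}$, so that $Ah=\nu-z$. On $[0,T)$ we reparametrize time so that $\partial_tq=\varphi(z/\|z\|_r)$. Then $\|\partial_tq\|_{r'}=1$.

From $p\in\partial\|u\|_1$ and (4.2) we get

$$\langle q,Ah\rangle\ge\|u\|_1-\|\hat u\|_1\ge\|h_{I^c}\|_1-\|h_I\|_1\ge\tfrac12\|h_{I^c}\|_1-\tau\|Ah\|_r .$$

Inserting this into (4.2) yields

$$\|h_I\|_2\le2\mu\langle q,Ah\rangle+2\tau\|Ah\|_r, \tag{4.3}$$

$$\|h\|_1\le3\langle q,Ah\rangle+4\tau\|Ah\|_r\le(3Q+4\tau)\|Ah\|_r. \tag{4.4}$$

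Since $\|Ah(T)\|_r\le3\eta$, it suffices to bound $Q(T)$.

*First part: decay of the Bregman distance.* Let $D=\|\hat u\|_1-\langle p,\hat u\rangle\ge0$. By (2.1), for $t<T$,

$$\partial_tD=-\|z\|_r+\langle\partial_tq,\nu\rangle\le-\tfrac12\|z\|_r. \tag{4.5}$$

Let $F$ be the set of $i\in I$ with $p_i\ne\operatorname{sign}\hat u_i$. For $i\in F$, the entry $u_i$ is zero or has the wrong sign, so $|h_i|\ge|\hat u_i|$. Therefore

$$D\le2\|\hat u_F\|_1\le2\|h\|_1. \tag{4.6}$$

List the occupied scales in increasing order as $[\alpha_j,2\alpha_j)$. Let the $j$th scale contain $s_j$ entries, whose moduli sum to $S_j\le2\alpha_js_j$. Suppose that $D=2(S_1+\dots+S_{j-1}+x)$ with $0<x\le S_j$. By (4.6), the entries of $\hat u_F$ of modulus at least $\alpha_j$ have total modulus at least $x$. Hence $\|h_I\|_2^2\ge\alpha_jx$. As $D$ is strictly decreasing, (4.5) gives

$$\int_0^T\frac{\|z\|_r}{\|h_I\|_2}\,dt\le\sum_j\int_0^{S_j}\frac{4\,dx}{\sqrt{\alpha_jx}}\le8\sqrt2\sum_j\sqrt{s_j}\le12\sqrt{sK}. \tag{4.7}$$

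*Second part: large residuals.* Put $\beta=1/(2\sqrt s)$, and let $T_1\le T$ be the first time with $\|z\|_r\le\eta/\beta$. For $0<t<T_1$ we have $q\ne0$, because $D(t)<D(0)$. Define

$$\chi=-\frac{\langle q,z\rangle}{Q\|z\|_r}.$$

The gradient of $\|\cdot\|_{r'}$ at $q$ is $\varphi_{r'}(q/Q)$, so Lemma 2 gives

$$\partial_tQ\le\min\{1,\,2\varepsilon-\chi\}.$$

On the other hand, $\langle q,Ah\rangle\le Q\|z\|_r(\chi+\beta)$ and $\|Ah\|_r\le\frac32\|z\|_r$. Thus (4.3) implies

$$1\le\frac{\|z\|_r}{\|h_I\|_2}\big(2\mu Q(\chi+\beta)+3\tau\big).$$

Where $\partial_tQ>0$, we multiply this inequality by $\partial_tQ$ and use

$$(\chi+\beta)\,\partial_tQ\le\tfrac14(2\varepsilon+\beta)^2\le\tfrac12(4\varepsilon^2+\beta^2).$$

The result, which is trivially true where $\partial_tQ\le0$, is

$$\partial_tQ\le\frac{\|z\|_r}{\|h_I\|_2}\big(\mu(4\varepsilon^2+\beta^2)Q+3\tau\big).$$

We have $Q(0)=0$ and $12\sqrt{sK}\,\mu\beta^2\le3/2$. Gronwall's inequality and (4.7) therefore show

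$$Q(T_1)\le Cs\tau\exp\big(48\varepsilon^2\mu\sqrt{sK}\big). \tag{4.8}$$

*Third part: residuals near the noise level.* At time $T_1$ we have $\|Ah\|_r\le3\sqrt s\,\eta$. By (4.4) and (4.6),

$$D(T_1)\le6\sqrt s\,(3Q(T_1)+4\tau)\,\eta .$$

On $[T_1,T)$, (4.5) gives $\partial_tD\le-\eta$. Hence

$$Q(T)-Q(T_1)\le T-T_1\le6\sqrt s\,(3Q(T_1)+4\tau).$$

Combining this with (4.8) and (4.4) completes the proof. □

**Theorem 2.** *Let $1<r<\infty$, let (1.1) hold with $\eta>0$ and an $s$-sparse $\hat u$, and let $T$ be given by (4.1).*

*(a) If $\delta_{2s}\le\delta\le1/4$ and $\hat u$ has at most $K\le s$ scales, then*

$$\|u(T)-\hat u\|_1\le Cs^2\sqrt m\,\exp(96\varepsilon^2\delta\sqrt K)\,\eta .$$

*(b) If $\operatorname{erc}(A,I)\le\rho\le1/2$ and $\|A_Ix\|_2\ge\frac12\|x\|_2$ for all $x$, then*

$$\|u(T)-\hat u\|_1\le Cs^2\sqrt m\,\exp(48\varepsilon^2\rho s)\,\eta .$$

*Proof.* In case (a) we use the estimate from Candès's proof of stable recovery [4]: for $|I|\le s$ and all $h$,

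$$\|h_I\|_2\le\frac{\sqrt2\,\delta}{1-\delta}\,\frac{\|h_{I^c}\|_1}{\sqrt s}+\frac{\sqrt{1+\delta}}{1-\delta}\,\|Ah\|_2 .$$

Since $\|h_I\|_1\le\sqrt s\|h_I\|_2$ and $\|Ah\|_2\le\sqrt m\|Ah\|_r$, this gives (4.2) with $\mu=2\delta/\sqrt s$ and $\tau=2\sqrt{sm}$.

In case (b), the identity $h_I=A_I^\dagger Ah-\sum_{j\notin I}h_jA_I^\dagger Ae_j$ gives (4.2) with $\mu=\rho$ and the same $\tau$. Both assertions now follow from Proposition 2, with $K=s$ in case (b). □

The matrices of Theorem 1 satisfy the corresponding hypotheses of Theorem 2. The exponents in the two theorems agree up to an absolute factor, jointly in all their parameters.

**4.2. Comparison with other methods.** A solution $u$ of (1.2) has $\|u\|_1\le\|\hat u\|_1$ and $\|A(u-\hat u)\|_r\le2\eta$. The derivation of (4.4) then applies with $\langle q,Ah\rangle$ replaced by zero. Under either hypothesis of Theorem 2 it gives

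$$\|u-\hat u\|_1\le16\sqrt{sm}\,\eta$$

for every $r$. The original aISS method also has a polynomial bound, by Theorem 2 with $\varepsilon=0$. The instability in Theorem 1 therefore comes from combining the inverse scale space flow with a nonquadratic data term.

The construction also limits two statements of [2] on exact data. If $\nu$ is replaced by zero in Proposition 1, the motion up to time $T_*$ changes only in block $B+1$. Thus $\|q(T_*)\|_2\ge3^B$, although $\hat q=\sum_ia_i$ satisfies the source condition $A^T\hat q\in\partial\|\hat u\|_1$ and has norm $\sqrt K$. So the boundedness of $q$ noted in [2, Section 2.1] has no counterpart with a polynomial constant. Moreover, the subgradient reaches one on the false columns although the ERC holds. Hence [2, Proposition 4] fails for every $r\in(1,\infty)$ other than $2$. The proof of Theorem 1 transfers both observations to normalized columns.

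## 5. CONCLUSIONS & OUTLOOK

With an $\ell^r$ data term, $1<r<\infty$, the aISS method still terminates after finitely many steps. Under the RIP, however, its worst-case noise amplification is polynomial only for $r=2$. We have identified the exponent up to an absolute factor, as a function of $r$, the restricted isometry constant and the number of scales in the signal.

These are worst-case results. The constants have not been optimized, the matrices and the noise are specially chosen, and the signals have a very large dynamic range. By Theorem 2(a), many scales are necessary for the effect under the RIP. It remains open whether the effect occurs for Gaussian matrices, and what happens at the endpoints $r=1$ and $r=\infty$, where the direction of the flow need not be unique.
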